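# The Maximum t-Ratio for Predictability with High Dimensional Local Unit Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

A researcher regresses an unpredictable outcome on each of $p$ persistent predictors and reports the largest t-ratio. We find the limit law of this statistic. For local unit roots with weak cross-sectional dependence, the maximum minus $\sqrt{\log p}$ converges to $\mathcal N(0,1/4)$. The usual centering $\sqrt{2\log p}$ and the Gumbel law both fail, while the local-to-unity parameters and the Stambaugh bias disappear. This is one case of an expansion that also covers a common endogenous shock and IVX instruments with root $1-h/n$. With such a shock, the bootstrap maximum test has correct asymptotic size if and only if $h/(\log p)^2\to\infty$. Without one, it needs no instrument. Under weak dependence it has nontrivial power against coefficients of order $(\log p)^{1/4}/n$, but the predictor that triggers the rejection is irrelevant with probability approaching one.

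**Key words:** Data Mining, Extreme Values, IVX, Local-to-Unity, Stambaugh Bias

**JEL code:** C12, C22, C55

> "Why do we sometimes get nonsense-correlations between time-series?"
>
> — G. U. Yule, from the title of his paper in the *Journal of the Royal Statistical Society* 89 (1926)

## 1 Introduction

Evidence of predictability often comes from searching many persistent series. The largest t-ratio found in such a search is the simplest statistic for testing that none of them predicts. It also determines the smallest penalty at which the standardized LASSO selects no variable.

Consider the predictive regression
$$y_t=\mu+\sum_{j=1}^p x_{j,t-1}\beta_j+u_t,\qquad x_{j,t}=\Big(1+\frac{c_j}{n}\Big)x_{j,t-1}+e_{j,t},\qquad t=1,\dots,n. \tag{1}$$
Mei (2024) meets maxima of t-ratios in both roles. For LASSO, his Proposition 2 bounds the maximum, without an intercept, by a power of $\log p$ larger than $3/2$. For testing, he replaces the regressors by IVX instruments, after which the t-ratios can be treated as a Gaussian vector. We ask what the maximum does before this replacement, and how much instrumentation the maximum test needs. There are three answers.

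First, under weak cross-sectional dependence the largest absolute least squares t-ratio $M_n$ satisfies
$$M_n-\sqrt{\log p}\ \xrightarrow{\ d\ }\ \mathcal N(0,1/4). \tag{2}$$
For independent exogenous Gaussian random walks and Gaussian errors of known variance, the t-ratios are exactly standard normal and pairwise uncorrelated. Even so, $p$ of them reach only as high as $\sqrt p$ independent normal variables. The limit is free of the $c_j$, which cannot be estimated consistently.

Second, suppose that all predictors load on the regression error. Maximization then magnifies the Stambaugh (1999) bias. For a single predictor, an instrument with root $1-h/n$ removes the bias as soon as $h\to\infty$. For the maximum, the exact requirement is $h/(\log p)^2\to\infty$. The size tends to one when $h/(\log p)^2\to0$, and we compute it at the boundary.

Third, under weak dependence the test without instruments has nontrivial power against coefficients of order $(\log p)^{1/4}/n$. The guarantee in Theorem 3 of Mei (2024), at his recommended tuning, is of order $(\log p)/n^{3/4}$. At our rate the relevant t-ratios are far below the critical value. The power comes from irrelevant predictors that happen to imitate the relevant ones.

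**Literature review.** Foster, Smith and Whaley (1997) study the maximal $R^2$ in return regressions, and Ferson, Sarkissian and Simin (2003) simulate the interaction of data mining with persistence. Fan, Shao and Zhou (2018) derive the law of the maximum spurious correlation for independent observations. Hill (2026) bootstraps maxima of marginal regressions under weak serial dependence. Gonzalo and Pitarakis (2023) allow persistent candidates but hold their number fixed. For many unit roots or local unit roots, Mei and Shi (2024), Gao, Lee, Mei and Shi (2024) and Mei (2024) give upper bounds on the maximum. The last two papers base inference on the IVX method of Phillips and Magdalinos (2009). We know of no earlier limit law for the maximum with local unit roots, or of a sharp condition on the instrument.

Our mechanism comes from random coding. The best predictor is the nearest of $p$ random codewords to the outcome. Dembo and Kontoyiannis (1999) show, for stationary sources, that the log-probability of a close match has Gaussian fluctuations driven by the source. Dereich and Lifshits (2005) study randomly centered Gaussian small balls. Normal limits for maxima of strongly correlated Gaussian variables go back to Berman (1962), although correlation is not the cause of (2). Our proofs also use the innovations form of the Kalman filter, and Lindeberg's method with a smoothed maximum as in Chernozhukov, Chetverikov and Kato (2013) and Koike (2023).

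**Layout.** Section 2 gives the expansion of the maximum. Section 3 derives size and power. Section 4 concludes. All proofs are in the Appendices.

**Notations.** We write $L=\log p$ and $[p]=\{1,\dots,p\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Schatten $r$-norm is $\|\cdot\|_{(r)}$, and $\|\cdot\|_{\max}$ is the largest absolute entry. For random variables, $\|\cdot\|_k$ is the $k$th moment norm and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. The standard normal distribution function is $\Phi$, with quantiles $z_\alpha$. Constants $C$ do not depend on $n$ and may change from line to line. "W.p.a.1" means with probability approaching one.

## 2 The Maximum t-Ratio

### 2.1 Predictive Regression

In (1), let $x_{j,0}=0$ and $\max_j|c_j|\le\bar c$ for a constant $\bar c$. For a sequence $h=h_n\ge0$, define the instruments
$$z_{j,t}=\sum_{s=1}^t\rho^{t-s}\Delta x_{j,s},\qquad \rho=1-h/n.$$
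The choice $h=0$ gives $z_{j,t}=x_{j,t}$ and hence least squares. Mei (2024) takes $h$ proportional to $n^{1-\theta}$ with $\theta\in(0,1)$.

Let a tilde denote deviation from the sample mean, and let $\widehat\sigma_y^2$ be the sample variance of $y_t$. Put
$$T_j=\frac{\sum_{t=1}^n\tilde z_{j,t-1}y_t}{\widehat\sigma_y\big(\sum_{t=1}^n\tilde z_{j,t-1}^2\big)^{1/2}},\qquad M_n^{\pm}=\max_{j\in[p]}(\pm T_j),\qquad M_n=\max_{j\in[p]}|T_j|,$$
with $0/0=0$. The null hypothesis is $\mathbb H_0:\beta=0$.

With intercepts included, Mei's IVX-desparsified-maximum statistic reduces to $M_n$ when its main and auxiliary LASSO slopes are zero. Zero is their target under $\mathbb H_0$ when all regressors are local unit roots.

**Assumption 1.** *For constants $\delta,\gamma$ and $\sigma>0$ with $\delta^2+\gamma^2+\sigma^2=1$,*
$$e_{j,t}=\delta u_t+\gamma f_t+\sigma v_{j,t}+\Delta r_{j,t}.$$
*The vectors $\varepsilon_t=(u_t,f_t,v_{1,t},\dots,v_{p,t})^\top$ are i.i.d., with zero means, unit variances and $\mathbb E u_tf_t=0$. For some filtration, $\varepsilon_t$ and $r_{j,t}$ are $\mathcal F_t$-measurable and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. The coordinates of $\varepsilon_t$ and the $r_{j,t}$ have $\psi_1$-norms at most $C$.*

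**Assumption 2.** *The eigenvalues of $R=\operatorname{var}(\varepsilon_t)$ lie in $[1/C,C]$.*

**Assumption 3.** *As $n\to\infty$, we have $p\to\infty$ and $(1+h)L^{K_0}=o(n)$, where $K_0$ is a sufficiently large numerical constant.*

The statistics are invariant to the scales of the outcome and of each predictor. The Beveridge–Nelson term $\Delta r_{j,t}$ allows the innovations to be serially correlated linear processes. Assumption 3 permits polynomial growth of $p$ together with any $h=O(n^{1-\theta})$.

We call $\delta=\gamma=0$ *weak dependence*. It corresponds to the eigenvalue bounds in Mei (2024). The $v_{j,t}$ may be correlated with one another and with $u_t$, so individual predictors may still be strongly endogenous. We call $\delta\ne0$ *pervasive endogeneity*.

### 2.2 Limit Theory

Let $\xi_t=(u_t,f_t)^\top$, $\iota=(1,0)^\top$ and $g=(\delta,\gamma)^\top$. The randomness of the maximum will come from the $2\times2$ matrix
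$$Q(\kappa)=\frac{\sqrt{2\kappa}}{n}\sum_{1\le s<t\le n}\Big(1-\frac\kappa n\Big)^{t-1-s}\xi_s\xi_t^\top .$$
To define the centering, write $\tau=\sqrt{d/(d+2h)}$ and consider the following equations in $d,m>0$:
$$(1+\tau^4)(m^2-1)=(3+\tau^4)\delta\tau m+2\sigma^2\tau^2, \tag{3}$$
$$d\,(1+\delta\tau m+\sigma^2\tau^2)=2\sigma^2(1+\tau^2)L. \tag{4}$$
Lemma A.1 shows that they have exactly one solution. At that solution, define $a>0$ by
$$a^2=\frac{d\,(1-\delta\tau/m)}{1+\tau^2}. \tag{5}$$
The quantities $m$, $d/L$ and $a^2/L$ are bounded away from zero and infinity.

**Theorem 1.** *Under Assumptions 1–3 and $\mathbb H_0$,*
$$M_n^+=a+\frac{(\tau m\iota+g)^\top Q(h+d)\,(m\iota-\tau g)}{(1+\tau^2)\,m^{3/2}(m-\delta\tau)^{1/2}}+o_p(1). \tag{6}$$
*The four entries of $Q(h+d)$ converge jointly to independent standard normal variables. The expansion of $M_n^-$ is obtained by replacing $(\delta,\gamma)$ with $(-\delta,-\gamma)$ throughout (3)–(6).*

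Neither the $c_j$, nor $R$, nor the short-run dynamics appear in (6). The equations can be solved explicitly in two leading cases.

**Corollary 1.** *Under the conditions of Theorem 1 and weak dependence,*
$$M_n=\sqrt{2L\,\frac{L+h}{2L+h}}+\frac{\sqrt{L(L+h)}}{2L+h}\,Q_{11}(2L+h)+o_p(1).$$
*In particular, for $h=0$ we have $M_n=\sqrt L+\tfrac12Q_{11}(2L)+o_p(1)$, and (2) holds.*

As $h/L$ increases from zero to infinity, the centering rises from $\sqrt{\log p}$ to $\sqrt{2\log p}$ and the Gaussian term fades. The variable $Q_{11}$ involves only the errors. To this order, the least squares maximum does not depend on the predictors. It measures the correlation of $u_t$ with an exponentially weighted average of its own past.

**Corollary 2.** *Under the conditions of Theorem 1, let $h=0$ and $\delta\ne0$. Put $\omega=\sqrt{2-\gamma^2}$ and $m_0=\omega-|\delta|$. Then*
$$M_n-\frac{\sigma}{m_0}\sqrt{2\log p}\ \xrightarrow{\ d\ }\ \mathcal N\Big(0,\ \frac{1-2|\delta|m_0}{\omega m_0^3}\Big).$$

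**Remark 1.** For $\gamma=0$, the coefficient of $\sqrt{2\log p}$ is $\sqrt{1-\delta^2}/(\sqrt2-|\delta|)$. It is not monotone in the endogeneity. It reaches the Bonferroni value one only at $|\delta|=1/\sqrt2$, which is also the only point where the limiting variance vanishes.

**Remark 2.** With an unpenalized intercept, the standardized LASSO of Mei (2024) has zero slopes exactly when its penalty is at least $2\widehat\sigma_yM_n/\sqrt n$, with $h=0$. Corollary 1 gives the constant and the limit law of this threshold.

It also shows that standardization does not treat mixed roots equally. Add $p_0$ stationary predictors whose maximum has the usual size $\sqrt{2\log p_0}\,(1+o_p(1))$. Under $\mathbb H_0$ and weak dependence, the first variable selected is stationary w.p.a.1 if $p_0\ge p^{1/2+\epsilon}$, and persistent w.p.a.1 if $p_0\le p^{1/2-\epsilon}$.

## 3 Simultaneous Inference

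### 3.1 Size of the Multiplier Bootstrap

Let $u_t^*$ be i.i.d. standard normal and independent of the data. Define
$$M_n^*=\max_{j\in[p]}\frac{|\sum_t\tilde z_{j,t-1}u_t^*|}{(\sum_t\tilde z_{j,t-1}^2)^{1/2}} .$$
Given the data, this is the sup-norm of a centered Gaussian vector whose covariance is the sample correlation matrix of the instruments. For $\alpha\in(0,1)$, let $\mathrm{cv}(\alpha)$ be its conditional $(1-\alpha)$-quantile. This is the calibration used by Mei (2024).

**Theorem 2.** *Suppose that Assumptions 1–3 and $\mathbb H_0$ hold.*

*(a) Let $\delta=0$. If $h=O(L)$ or $\gamma\neq0$, then $\Pr(M_n>\mathrm{cv}(\alpha))\to\alpha$. This includes $h=0$.*

*(b) Let $\delta\ne0$ and $L/\sqrt h\to\ell\in[0,\infty]$, where $L/0=\infty$. Then*
$$\Pr(M_n>\mathrm{cv}(\alpha))\to\Phi(\Delta_\ell-z_{1-\alpha/2})+\Phi(-\Delta_\ell-z_{1-\alpha/2}),\qquad \Delta_\ell=\frac{\sqrt2\,|\delta|\,\sigma^2}{\sqrt{1-\sigma^2}}\,\ell .$$
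*The limit is $\alpha$ if and only if $\ell=0$, and it is one if $\ell=\infty$.*

Part (b) shows that polynomially growing $h$ remains valid for polynomially growing $p$ under a pervasive factor, which Mei's eigenvalue condition excludes. It also identifies how far the instrumentation can be relaxed.

**Remark 3.** Part (a) does not conflict with the size distortion that Mei (2024) reports for the desparsified LASSO without IVX. That test uses residuals from spurious regressions of each predictor on the others. Our statistic uses marginal regressions and tests only the global null.

### 3.2 Power

Fix an integer $s_0$ and a vector $\vartheta\in\mathbb R^{s_0}$. Consider the alternatives
$$\beta_j=\frac{L^{1/4}}{n}\vartheta_j\quad(j\le s_0),\qquad \beta_j=0\quad(j>s_0), \tag{7}$$
and put $\Theta_n=n^{-2}\sum_t\big(\sum_{j\le s_0}\vartheta_j\tilde x_{j,t-1}\big)^2$.

**Theorem 3.** *Suppose that Assumptions 1–3, weak dependence and (7) hold, with $h=0$. Then*
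$$M_n=\sqrt L+\tfrac12Q_{11}(2L)+\tfrac12\Theta_n+o_p(1), \tag{8}$$
$$\Pr(M_n>\mathrm{cv}(\alpha))=\mathbb E\,\Phi(\Theta_n-z_{1-\alpha})+o(1).$$
*Moreover, w.p.a.1 every index that attains $M_n$ has $\beta_j=0$.*

When the law of the first $s_0$ innovations and their $c_j$ are fixed, $\Theta_n$ converges in distribution to the integrated square of a combination of demeaned Ornstein–Uhlenbeck processes. This limit is positive if $\vartheta\ne0$. The limiting power then exceeds $\alpha$, and it tends to one as $\vartheta$ is scaled up.

A rejection is therefore evidence of predictability, but it does not identify the predictor. Declaring every $j$ with $|T_j|>\mathrm{cv}(\alpha)$ significant can have a familywise error rate arbitrarily close to one, even with mutually independent predictors.

We do not claim that the rate in (7) is optimal among all tests. Stationarity tests such as that of Kwiatkowski et al. (1992) detect an integrated component in $y_t$ at rate $1/n$.

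## 4 Conclusion

The largest of many persistent t-ratios has an explicit limit law that is free of the local-to-unity parameters. Under weak dependence, maximization removes the Stambaugh bias. Under pervasive endogeneity it magnifies the bias, and IVX restores the size exactly when $h$ dominates $(\log p)^2$.

The approximations are asymptotic in $\log p$, and we have not studied their finite-sample accuracy. Under weak dependence with $h/L\to\infty$, Theorem 1 locates the maximum to within $o_p(1)$ but does not resolve its smaller fluctuations. Conditional heteroskedasticity and subset hypotheses with nonzero nuisance coefficients are not covered.

# Appendices

## A The Centering Constant

In the Appendices, $d$ and $m$ are free variables. For $b,m>0$, define $d>0$, $\tau$ and $\kappa$ by
$$d(d+2h)=m^2b^2L(L+h),\qquad \tau^2=\frac d{d+2h},\qquad\kappa=h+d .$$
Put
$$\Psi=\frac{d}{1+\tau^2}\big(m^2-2\delta\tau m-1-\sigma^2\tau^2\big),\qquad F_\lambda(b,m)=\frac{2\sigma^2+\Psi/L}{m^2},\qquad\lambda=\frac L{L+h}.$$
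The ratio $\bar d=d/L$ solves $\lambda\bar d^2+2(1-\lambda)\bar d=m^2b^2$, and $\tau=\sqrt\lambda\,\bar d/(mb)$. Hence $F_\lambda$ depends on $(L,h)$ only through $\lambda$. It extends to $\lambda\in[0,1]$ and is analytic in $(b,m)$, with derivatives jointly continuous in $(\lambda,b,m)$. Also, $\bar d$ lies between $mb$ and $m^2b^2/2$.

**Lemma A.1.** *For each $\lambda\in[0,1]$ and $b>0$, the function $F_\lambda(b,\cdot)$ has a unique minimizer $m_\lambda(b)$. The function $\underline F_\lambda(b)=\min_mF_\lambda(b,m)$ has a unique maximizer $b_\lambda$, and its maximum is positive. Both optimizers are continuous in all their arguments. The point $(b_\lambda,m_\lambda(b_\lambda))$ gives the unique solution of (3)–(4), and $\underline F_\lambda(b_\lambda)=a^2/L$.*

*Proof.* **Existence.** For fixed $b$, the function $\Psi/L$ is convex in $m^2$. Indeed, choose $p=n$ and $h\le L^2$ with $L/(L+h)\to\lambda$. Proposition B.1, whose proof does not use this lemma, then exhibits it as a pointwise limit in probability of scaled cumulant generating functions.

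The sublevel sets of $F_\lambda(b,\cdot)$ are therefore intervals, and any stationary point is a global minimizer. The function tends to infinity as $m\to0$ or $m\to\infty$, uniformly in $\lambda$ and locally uniformly in $b$. Since it is analytic, its minimizer is unique.

For $m\ge3$ we have $\Psi>0$, while for $m\le3$ we have $\Psi/L\to0$ uniformly as $b\to0$. Thus $\underline F_\lambda(b)>0$ for small $b$. Taking $m$ large and fixed shows that $\underline F_\lambda(b)\to0$ as $b\to0$. For large $b$, choose $m\le16/b$ so that $\bar d=16$. Then $\Psi/L\le-4$, so $\underline F_\lambda(b)<0$.

These statements are uniform in $\lambda$. Hence $\underline F_\lambda$ attains a positive maximum in a fixed compact subset of $(0,\infty)$. By the envelope theorem, each maximizer gives a critical point of $F_\lambda$.

**Critical points.** Use $(d,m)$ as coordinates, dividing $d$ and $\Psi$ by $L$ when $\lambda=0$. Since $d\,\partial_d\tau=\tau(1-\tau^2)/2$,
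$$\partial_d\Psi=\frac{(1+\tau^4)(m^2-1)-(3+\tau^4)\delta\tau m-2\sigma^2\tau^2}{(1+\tau^2)^2}.$$
Thus $\partial_dF_\lambda=0$ is (3). The equation $\partial_mF_\lambda=0$ reads $m\,\partial_m\Psi=2(2\sigma^2L+\Psi)$, which is (4). The critical value of $LF_\lambda$ is $\partial_m\Psi/(2m)$, which is (5).

**Uniqueness.** If $\lambda\in\{0,1\}$, then $\tau=\lambda$. Equation (3) has one positive root $m$, and (4) determines $\bar d$.

Let $0<\lambda<1$ and $\delta\ge0$. With $t=\tau^2$, equation (3) becomes
$$(\tau m)^2-\delta\Big(t+\frac{2t}{1+t^2}\Big)\tau m-\Big(t+\frac{2\sigma^2t^2}{1+t^2}\Big)=0.$$
Its positive root $\tau m$ increases with $t\in(0,1)$. Equation (4) becomes
$$\frac{ht}{1-t^2}(1+\delta\tau m+\sigma^2t)=\sigma^2L.$$
The left side is strictly increasing in $t$, so the solution is unique.

Let $0<\lambda<1$ and $\delta<0$. Take any critical point $(b',m')$, with associated $d'$, $\tau'$ and critical value $V=LF_\lambda(b',m')$. By (5), $V>d'/(1+\tau'^2)$. The quadratic
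$$m\mapsto2\sigma^2L+\Psi(d',m)-Vm^2$$
is then strictly concave, and it vanishes together with its derivative at $m'$. For $b\ne b'$, the choice $m=m'b'/b$ keeps $d=d'$ and gives $LF_\lambda(b,m)<V=L\underline F_\lambda(b')$. So $b'$ is the unique maximizer, and the critical point is unique.

Continuity of the optimizers follows from uniqueness and compactness. ∎

## B Proofs

Bold letters denote vectors in $\mathbb R^n$. Let $S$ be the lower shift matrix and $\Pi$ the demeaning projection. Put
$$K_\varphi=(I-\varphi S)^{-1}S,\qquad G_c=I+\tfrac cnK_{1+c/n}=(I-\tfrac cnK_1)^{-1},\qquad A_c=\Pi K_\rho G_c .$$
For $|c|\le\bar c$, both $\|G_c\|$ and $\|G_c^{-1}\|$ are bounded.

Until the last step of the proof of Theorem 1, we set $r_{j,t}=0$ and replace $\widehat\sigma_y$ by one. Then
$$T_j=\frac{\langle\mathbf z_j,\mathbf y\rangle}{\|\mathbf z_j\|},\qquad\mathbf z_j=A_{c_j}(\mathbf w+\sigma\mathbf v_j),\qquad\mathbf w=\delta\mathbf u+\gamma\mathbf f,\qquad\mathbf y=\mathbf u+\mathbf s .$$
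Here $\mathbf s$ is the demeaned signal. We treat two cases together:

- In the *null case*, $\mathbf s=0$ and $s_0=0$.
- In the *local case*, the conditions of Theorem 3 hold and $\|\mathbf s\|^2=\sqrt L\,\Theta_n=O_p(\sqrt L)$.

Let $\mathcal C$ be the σ-field generated by $\mathbf u,\mathbf f,\mathbf v_1,\dots,\mathbf v_{s_0}$.

We use three standard facts. For a standard Gaussian vector $Z$,
$$\|Z^\top BZ\|_{\psi_1}\le C\big(|\operatorname{tr}B|+\|B\|_{(2)}\big)\le C\|B\|_{(1)}. \tag{B.1}$$
The maximum of $N\ge2$ variables with $\psi_1$-norms at most one is $O_p(\log N)$. Finally, martingale differences satisfy Burkholder's inequality $\|\sum_t\chi_t\|_k\le Ck(\sum_t\|\chi_t\|_k^2)^{1/2}$ for $k\ge2$.

### B.1 Preparatory Propositions

In this subsection $\varepsilon_t$ is Gaussian, and $\mathcal J\subset[p]$ is a set for which $(\mathbf v_j)_{j\in\mathcal J}$ is independent of $\mathcal C$. For $b>0$, put $\beta_b=b\sqrt{L(L+h)}/n$ and
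$$Y_j(b)=\|\mathbf y\|^2-\|\mathbf y-\beta_b\mathbf z_j\|^2=T_j^2-\big(T_j-\beta_b\|\mathbf z_j\|\big)^2. \tag{B.2}$$
This is the reduction in the sum of squares at slope $\beta_b$. Write $q=m^2/(2\sigma^2)$, and define
$$\Lambda_j(b,q)=\log\mathbb E\big[e^{qY_j(b)}\,\big|\,\mathcal C\big],\qquad H(b,m)=\frac{2\sqrt d}{(1+\tau^2)^{3/2}}(\tau m\iota+g)^\top Q(\kappa)(m\iota-\tau g).$$

**Proposition B.1.** *Fix $C_0$. Let $0<b,m\le C_0$, and in the local case also let $b,m\ge1/C_0$. Then*
$$\Big\|\max_{j\in\mathcal J}\big|2\sigma^2\Lambda_j(b,q)-\Psi-H(b,m)-m^2\|\mathbf s\|^2\big|\Big\|_{\psi_1}\le CL^{3/8}. \tag{B.3}$$
*Moreover, with $\nu=m\beta_b=\sqrt{d(d+2h)}/n$,*
$$\sup_{|c|\le\bar c}\big|\log\det(I+\nu^2A_cA_c^\top)-d\big|\le CL^{1/4}. \tag{B.4}$$

*Proof.* Here $d\le CL$, so $L\kappa/n\to0$. Put $X_c=\nu A_c$. Gaussian integration over $\mathbf v_j$ gives
$$2\sigma^2\Lambda_j=m^2\|\mathbf y\|^2-\mathcal D(X_{c_j})-\sigma^2\log\det(I+X_{c_j}X_{c_j}^\top), \tag{B.5}$$
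where
$$\mathcal D(X)=(m\mathbf y-X\mathbf w)^\top(I+XX^\top)^{-1}(m\mathbf y-X\mathbf w)=\min_{\mathbf a}\big\{\|\mathbf a-\mathbf w\|^2+\|X\mathbf a-m\mathbf y\|^2\big\}.$$
Thus $\mathcal D(X)$ is the squared distance from $(\mathbf w,m\mathbf y)$ to the graph of $X$. Steps 1–3 treat the null case.

**Step 1: An exactly solvable matrix.** Let $\varphi\in(0,\rho)$ solve $\nu^2=(\rho-\varphi)(1-\rho\varphi)/\varphi$, and put $\tilde d=n(\rho-\varphi)$. The equation gives $d(d+2h)\ge\tilde d(\tilde d+h)$, so $\tilde d\le2d$. It then gives $d(d+2h)=\tilde d(\tilde d+2h)(1+O(\kappa/n))$. Hence $\tilde d=d(1+O(\kappa/n))$.

Let $\mathbf 1_1$ be the first coordinate vector, and define the $n\times(n+1)$ matrix
$$X^\circ=\big[\,\nu K_\rho,\ \sqrt{\rho/\varphi-1}\,(I-\rho S)^{-1}\mathbf 1_1\,\big].$$
When evaluating $\mathcal D(X^\circ)$, append a zero to $\mathbf w$. Comparing the entries of two tridiagonal matrices shows that
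$$(I-\rho S)(I+X^\circ X^{\circ\top})(I-\rho S)^\top=\frac\rho\varphi(I-\varphi S)(I-\varphi S)^\top .$$
It follows that
$$\log\det(I+X^\circ X^{\circ\top})=n\log(\rho/\varphi)=d+o(1),\qquad 1+\|X^\circ\|^2\le C(1+d)^2, \tag{B.6}$$
and that $\mathcal D(X^\circ)=(\varphi/\rho)\|m\mathbf u-\boldsymbol\eta\|^2$, where
$$\boldsymbol\eta=K_\varphi\mathbf k,\qquad\mathbf k=(\rho-\varphi)m\mathbf u+\nu\mathbf w.$$
Square the recursion $\eta_{t+1}=\varphi\eta_t+k_t$, with $\eta_1=0$, and sum over $t$. Using the result to eliminate $\|\boldsymbol\eta\|^2$, we get
$$m^2\|\mathbf u\|^2-\mathcal D(X^\circ)=\frac{m^2\tilde d}{n\rho}\|\mathbf u\|^2-\frac\varphi\rho\frac{\|\mathbf k\|^2}{1-\varphi^2}+\frac\varphi\rho\Big\langle\boldsymbol\eta,\,2m\mathbf u-\frac{2\varphi\,\mathbf k}{1-\varphi^2}\Big\rangle+\frac\varphi\rho\frac{\eta_{n+1}^2}{1-\varphi^2}. \tag{B.7}$$
Now
$$k_t=\frac d{n\tau}\big(\tau m\iota+g+O(\kappa/n)\big)^\top\xi_t,\qquad1-\varphi^2=\frac{2\kappa}n\big(1+O(\kappa/n)\big),\qquad2\kappa=\frac{d(1+\tau^2)}{\tau^2}.$$
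The first two terms of (B.7) have total mean
$$m^2d-\frac{d\,\|\tau m\iota+g\|^2}{1+\tau^2}+o(1)=\Psi+\sigma^2d+o(1),$$
and their centered $\psi_1$-norm is $O(L/\sqrt n)$. The last term has $\psi_1$-norm at most $Cd^2/(\tau\kappa)^2\le C$. For the third term, note that
$$2m\iota-\frac{2\tau}{1+\tau^2}(\tau m\iota+g)=\frac2{1+\tau^2}(m\iota-\tau g).$$
By Lemma B.1(a), this term equals $H(b,m)$ up to an error of $\psi_1$-norm $O(\sqrt L\kappa/n)$. So the right side of (B.5), evaluated at $X^\circ$, is $\Psi+H$ up to an error of bounded $\psi_1$-norm.

**Step 2: Demeaning and the extra column.** The matrices $[X_0,0]$ and $X^\circ$ differ by rank at most two. Their graphs share a subspace of codimension at most two in each. Hence $\mathcal D(X_0)-\mathcal D(X^\circ)$ is the difference of the squared norms of two projections of $(\mathbf w,0,m\mathbf u)$, each of rank at most two. Its $\psi_1$-norm is bounded.

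The singular values satisfy $\varsigma_{k+2}(X^\circ)\le\varsigma_k(X_0)\le\varsigma_k(X^\circ)$. By (B.6), the two log-determinants differ by $O(\log L)$.

**Step 3: Uniformity in $c$.** We have $\partial_cX_c=X_cE_c$ with $E_c=n^{-1}K_1G_c$. The singular values of $I-S$ are $2\sin\frac{(2k-1)\pi}{4n+2}$. Thus $\varsigma_k(n^{-1}K_1)\le C/k$, and
$$\|n^{-1}K_1\|_{(r)}\le C_r\qquad\text{for every }r>1. \tag{B.8}$$
Put $U_c=(I+X_cX_c^\top)^{-1/2}X_c$, so that $\|U_c\|\le1$. Since $\varsigma_k(X_c)\le C\varsigma_k(X_0)$,
$$\|U_c\|_{(2)}^2\le C\log\det(I+X_0X_0^\top)\le CL .$$
Therefore $\|U_c\|_{(r)}\le CL^{1/r}$ for $r\ge2$. Hölder's inequality gives
$$\|U_cE_c\|_{(1)}\le\|U_c\|_{(4)}\|E_c\|_{(4/3)}\le CL^{1/4}.$$

Drop the subscript $c$. Differentiation, using the envelope theorem for $\mathcal D$, yields
$$\partial_c\log\det(I+XX^\top)=2\operatorname{tr}(U^\top UE),$$
$$\partial_c\mathcal D(X)=-2\Big\langle(I+XX^\top)^{-1/2}(m\mathbf y-X\mathbf w),\ UE\,(I+X^\top X)^{-1}(\mathbf w+mX^\top\mathbf y)\Big\rangle. \tag{B.9}$$
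The first derivative is $O(L^{1/4})$. With Steps 1 and 2, this proves (B.4).

In (B.9), the vectors on either side of $UE$ are images of one standard Gaussian vector under matrices of bounded norm. By (B.1), $\|\partial_c\mathcal D\|_{\psi_1}\le CL^{1/4}$. Finally,
$$\sup_{|c|\le\bar c}|\mathcal D(X_c)-\mathcal D(X_0)|\le\int_{-\bar c}^{\bar c}|\partial_c\mathcal D|\,\mathrm dc.$$
Minkowski's inequality proves (B.3) in the null case.

**Step 4: The local case.** Here $\mathbf w=0$, $\rho=1$ and $\nu=mbL/n$. We can write
$$\mathbf s=L^{1/4}n^{-1}\Pi K_1\sum_{i\le s_0}\vartheta_iG_{c_i}\mathbf v_i=X_c\mathbf t_c,$$
where the Gaussian vector $\mathbf t_c$ has a covariance matrix of norm $O(L^{-3/2})$. Both $(I+XX^\top)^{-1/2}X$ and $(I+X^\top X)^{-1}X^\top X$ are contractions. So the bound on (B.9) persists, and it suffices to consider $c=0$.

There $m^2\|\mathbf y\|^2-\mathcal D(X_0)=m^2\|U_0^\top\mathbf y\|^2$, and
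$$\|U_0^\top\mathbf y\|^2=\|U_0^\top\mathbf u\|^2+\|\mathbf s\|^2-\|U_0\mathbf t_0\|^2+2\mathbf s^\top U_0U_0^\top\mathbf u .$$
The first term was evaluated in the null case. By (B.1) and (B.8), the third term has $\psi_1$-norm $O(L^{-1/2})$. The fourth has $\psi_1$-norm at most $CL^{1/4}\|n^{-1}K_1\|_{(8/7)}\|U_0\|_{(8)}\le CL^{3/8}$. ∎

Let $(b_n,m_n)$ be the optimizers in Lemma A.1 at $\lambda=L/(L+h)$. Define
$$\mathcal A(b,m)=LF_\lambda(b,m)+\frac{H(b,m)}{m^2}+\|\mathbf s\|^2,\qquad W_n=\mathcal A(b_n,m_n)=a^2+O_p(\sqrt L).$$

**Proposition B.2.** *For every $\epsilon>0$, the following statements hold w.p.a.1.*

*(a) $\max_{j\in\mathcal J}T_j\le\sqrt{W_n}+\epsilon$.*

*(b) If the $\mathbf v_j$, $j\in\mathcal J$, are mutually independent and $|\mathcal J|\ge pL^{-C}$, then $\max_{j\in\mathcal J}T_j\ge\sqrt{W_n}-\epsilon$.*

*Proof.* Take any nonrandom set of at most $L^C$ pairs $(b,m)$ in the range of Proposition B.1, with $m$ bounded away from zero. Uniformly over this set and over $j\in\mathcal J$,
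$$\frac{L+\Lambda_j(b,q)}q=\mathcal A(b,m)+o_p(\sqrt L),\qquad H(b,m)=O_p(\sqrt L\log L). \tag{B.10}$$
Near $(b_n,m_n)$, the functions $\bar d$, $\tau$ and $\log\kappa$ are uniformly Lipschitz. Lemma B.1(a) therefore gives, for small $\epsilon'>0$,
$$\mathbb E\sup_{\|(b,m)-(b_n,m_n)\|\le\epsilon'}|H(b,m)-H(b_n,m_n)|\le C\epsilon'\sqrt L. \tag{B.11}$$

**Part (a).** Let $t=\sqrt{W_n}+\epsilon$. This variable is $\mathcal C$-measurable and of exact order $\sqrt L$ w.p.a.1.

Suppose that $T_j>t$. By Lemma B.2, the solution $b$ of $\beta_b\|\mathbf z_j\|=t$ lies in $[L^{-2},C]$, simultaneously for all $j$ w.p.a.1. Round it down to the grid $\mathcal B=L^{-3}\mathbb N\cap(0,C]$. Then $|\beta_b\|\mathbf z_j\|/t-1|\le1/L$, and (B.2) gives $Y_j(b)>t^2(1-L^{-2})>t^2-1$. It therefore suffices to show that, w.p.a.1,
$$\max_{b\in\mathcal B}\max_{j\in\mathcal J}Y_j(b)\le t^2-1. \tag{B.12}$$

For any choice of $m=m(b)$, Chernoff's inequality and a union bound give
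$$\Pr\Big(\max_{j\in\mathcal J}Y_j(b)>\max_{j\in\mathcal J}\frac{L+\Lambda_j(b,q)}q+L^{1/4}\,\Big|\,\mathcal C\Big)\le e^{-qL^{1/4}}. \tag{B.13}$$
These probabilities have a vanishing sum over $\mathcal B$ if $m(b)$ is bounded away from zero.

Choose $\bar m$ large and then $b_->0$ small, so that $LF_\lambda(b,\bar m)\le a^2/2$ for all $b<b_-$. In the null case, (B.10) and (B.13) give $Y_j(b)\le a^2/2+o_p(L)$ on this part of the grid. In the local case, the signal changes $Y_j(b)$ by at most $2\beta_b\|\mathbf z_j\|\|\mathbf s\|$. Only pairs $(j,b)$ with $\beta_b\|\mathbf z_j\|\le t$ arise from the rounding, so we need (B.12) only for those pairs. For them the change is $O_p(L^{3/4})$, and the same bound holds.

For $b\ge b_-$, choose $m=m_\lambda(b)$. Outside any fixed neighborhood of $b_n$, Lemma A.1 and compactness show that $L\underline F_\lambda(b)$ falls short of $a^2$ by a positive multiple of $L$. This gap dominates $H$. Inside the neighborhood, $L\underline F_\lambda(b)\le a^2$ and (B.11) applies. Shrinking the neighborhood gives
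$$\max_{b\in\mathcal B,\ b\ge b_-}\mathcal A(b,m_\lambda(b))\le W_n+o_p(\sqrt L).$$
Since $t^2-W_n\ge2\epsilon\sqrt{W_n}$, equations (B.10) and (B.13) complete the proof of (a).

**Part (b).** Fix $b=b_n$ and suppress it. Let $I_0=[q_-,q_+]\subset(0,\infty)$ be a fixed interval whose endpoints stay away from the interior point $q_n=m_n^2/(2\sigma^2)$.

Apply (B.10) on a grid of mesh $1/L$ in $[q_-/4,2q_+]$ that contains $q_n$. W.p.a.1, every $\Lambda_j$ is bounded in absolute value by $CL$ on this grid. Convexity then gives $|\Lambda_j'|\le CL$ on $[q_-/2,q_+]$. Thus $(L+\Lambda_j(q))/q$ changes by $O(1)$ between adjacent grid points in $I_0$.

Localize as in part (a), now using the uniqueness of $m_\lambda(b_n)$. This gives, uniformly in $j$,
$$\min_{q\in I_0}\frac{L+\Lambda_j(q)}q=W_n+o_p(\sqrt L).$$
The values at the endpoints of $I_0$ exceed $W_n$ by a positive multiple of $L$.

Fix $\epsilon_1>0$ and put $L'=L-(1+q_+)\epsilon_1\sqrt L$. Let $q_j$ minimize $(L'+\Lambda_j(q))/q$ over $I_0$, with minimum $\bar Y_j$. W.p.a.1 every $q_j$ is interior, and
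$$\Lambda_j'(q_j)=\bar Y_j,\qquad q_j\bar Y_j-\Lambda_j(q_j)=L',\qquad\bar Y_j\ge W_n-C\epsilon_1\sqrt L. \tag{B.14}$$

Diagonalizing the conditional covariance of $\beta_b\mathbf z_j$ gives numbers $\alpha_k\ge0$ and $\mu_k$ such that
$$\Lambda_j''(q)=\sum_k\Big\{\frac{2\alpha_k^2}{(1+2q\alpha_k)^2}+\frac{4\alpha_k\mu_k^2}{(1+2q\alpha_k)^3}\Big\}.$$
So $\Lambda_j''$ is decreasing and $|\Lambda_j'''|\le3\Lambda_j''/q$. The bound on $\Lambda_j'$ now implies $\Lambda_j''+|\Lambda_j'''|\le CL$ on $[3q_-/4,\infty)$.

Let $\mathbb Q_j$ be the conditional law tilted by $\exp(q_jY_j-\Lambda_j(q_j))$. Under $\mathbb Q_j$, the cumulant generating function of $(Y_j-\bar Y_j)/\sqrt L$ at a fixed argument $x$ is $v_jx^2/2+O(L^{-1/2})$, with $0\le v_j\le C$. Every subsequential limit is therefore a centered normal law, possibly degenerate. Hence there is a constant $\pi_0>0$, depending on $\epsilon_1$, such that w.p.a.1
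$$\min_{j\in\mathcal J}\mathbb Q_j\big(|Y_j-\bar Y_j|<\epsilon_1\sqrt L\big)\ge\pi_0.$$
Undoing the tilt with (B.14) gives
$$\Pr\big(Y_j>\bar Y_j-\epsilon_1\sqrt L\,\big|\,\mathcal C\big)\ge\pi_0e^{-L'-q_+\epsilon_1\sqrt L}=\frac{\pi_0}pe^{\epsilon_1\sqrt L}.$$
These events are conditionally independent, and their probabilities have a diverging sum. So w.p.a.1 some $Y_j$ exceeds $W_n-C\epsilon_1\sqrt L$. By (B.2), $Y_j>0$ implies $T_j\ge\sqrt{Y_j}$. Taking $\epsilon_1$ small proves (b). ∎

### B.2 Proofs of Main Results

*Proof of Theorem 1 and of (8).* Put $\zeta_n=(W_n-a^2)/(2a)$, so that $\sqrt{W_n}=a+\zeta_n+o_p(1)$. By (5), $\zeta_n$ is the random term of (6) in the null case. In the local case, $a^2=L$, $d=2L$ and $\tau=1$, so $\zeta_n=(Q_{11}(2L)+\Theta_n)/2$. In both cases $\zeta_n$ is regular in the sense of Section B.3.

**Step 1: Cross-sectional dependence and non-normality.** Let $\epsilon_n=L^{-K_1-1}$, with $K_1$ from Lemma B.3. The rows of $R$ have bounded Euclidean norm. Each therefore has at most $C\epsilon_n^{-2}$ entries larger than $\epsilon_n$ in absolute value.

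Let $\mathcal E$ consist of $1,\dots,s_0$ and every $j$ for which $v_{j,t}$ has absolute correlation above $\epsilon_n$ with one of $u_t,f_t,v_{1,t},\dots,v_{s_0,t}$. Then $|\mathcal E|\le C\epsilon_n^{-2}$. Put $\mathcal J_1=[p]\setminus\mathcal E$. Greedy selection gives a set $\mathcal J_2\subset\mathcal J_1$ with $|\mathcal J_2|\ge p\epsilon_n^2/C$, within which the $v_{j,t}$ have pairwise absolute correlations at most $\epsilon_n$.

Apply Lemma B.3(b) three times, keeping only the coordinates of $\varepsilon_t$ that are involved.

- For $\mathcal E$, compare with the Gaussian law with the same covariance. Lemma B.2 gives $\max_{\mathcal E}T_j\le2L^{1/3}$ w.p.a.1.
- For $\mathcal J_1$, use the Gaussian law in which the covariances between $(v_{j,t})_{j\in\mathcal J_1}$ and the variables generating $\mathcal C$ are set to zero. Proposition B.2(a) gives $\max_{\mathcal J_1}T_j\le a+\zeta_n+o_p(1)$.
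- For $\mathcal J_2$, also set the off-diagonal covariances within $\mathcal J_2$ to zero. Proposition B.2(b) gives $\max_{\mathcal J_2}T_j\ge a+\zeta_n-o_p(1)$.

The modified matrices are block diagonal, with principal submatrices of $R$ as blocks. They satisfy Assumption 2 and differ from the originals by at most $\epsilon_n$ in each entry. Hence $M_n^+=a+\zeta_n+o_p(1)$.

**Step 2: Short-run dynamics and studentization.** Summation by parts shows that the contribution $z^r_{j,t}$ of $\Delta r_j$ to $z_{j,t}$ is a linear combination of $r_{j,0},\dots,r_{j,t}$. Its coefficients have bounded $\ell_1$-norm. So it is adapted and has bounded $\psi_1$-norm.

By Burkholder's and Minkowski's inequalities, the variables
$$\sum_tz^r_{j,t-1}u_t,\qquad\bar z^r_j\sum_tu_t,\qquad\Big(\sum_t(z_{j,t-1}^r)^2\Big)^{1/2}$$
have $k$th moment norms at most $Ck^3\sqrt n$. Take $k=L$. The quantities $N_j$ and $\sqrt{D_j}$ of Section B.3 then change by $O_p(L^3\sqrt{(1+h)/n})$, uniformly in $j$. By (B.16), the $T_j$ change by $O_p(L^7\sqrt{(1+h)/n})=o_p(1)$.

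In the local case, the $r_{j,t}$ also change $\mathbf s$ by $O_p(L^{1/4}n^{-1/2})$ in norm. This is negligible for both $T_j$ and $\Theta_n$. Finally, $\widehat\sigma_y=1+O_p(L^{1/4}n^{-1/2})$, so studentization changes the maximum by $o_p(1)$.

Changing the sign of every predictor gives the expansion of $M_n^-$. In the local case the two expansions coincide, which proves (8). The limit of $Q$ is Lemma B.1(b). ∎

*Proof of Corollaries 1 and 2.* If $\sigma=1$, then (4) gives $d=2L$. Hence $\tau^2=L/(L+h)$ and $a^2=2L/(1+\tau^2)$. The random term is $\tau Q_{11}/(1+\tau^2)$ for both $M_n^+$ and $M_n^-$. This proves Corollary 1.

If $h=0$, then $\tau=1$, and (3) gives $m=\omega+\delta$. Equations (4) and (5) give $d=4\sigma^2L/(m\omega)$ and $a=\sigma\sqrt{2L}/m$. Also, $\|m\iota-g\|^2=2$ and $\|m\iota+g\|^2=2+4\delta m$. The limiting variance of $M_n^+$ is therefore $(1+2\delta m)/(\omega m^3)$. The side with negative loading has a centering that is larger by a multiple of $\sqrt L$. It determines $M_n$ w.p.a.1, which proves Corollary 2. ∎

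*Proof of Theorem 2.* It suffices to argue along subsequences on which $\lambda$ converges.

Theorem 1 applies to the bootstrap statistic under the joint law of the data and the multipliers. The error is $u_t^*$, the factor $f_t^*$ is a normalized version of $\delta u_t+\gamma f_t$, and the loading on the error is zero. When $\delta=0$ we take $f_t^*=f_t$. Let $a^*$ and $Q^*$ be the corresponding centering and matrix.

Given the data, the law of $(Q_{11}^*,Q_{12}^*,Q_{21}^*)$ converges weakly in probability to $\mathcal N(0,I_3)$. To see this, apply Lemma B.1(b) to the vector formed by $f_t^*$ and two independent multiplier sequences. The two resulting triples are asymptotically independent. So the conditional expectation of any bounded continuous function of one triple has a variance tending to zero.

**Part (a).** Both signs, and the bootstrap, share the same $(a,d,m,\tau)$. Theorem 1 gives
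$$M_n=a+\frac{\tau m^2Q_{11}+m|\gamma|\,|Q_{21}-\tau^2Q_{12}|-\tau\gamma^2Q_{22}}{(1+\tau^2)m^2}+o_p(1).$$
The same formula holds for $M_n^*$ with $Q^*$, and $Q_{22}^*=Q_{22}$. The term in $Q_{22}$ thus cancels between the statistic and its critical value.

The remaining terms have the same limit law. Since $\lim\tau>0$ or $\gamma\ne0$, its distribution function is continuous and strictly increasing on its support. The claim follows.

**Part (b).** Suppose first that $L/h\to0$. Then $\tau\to0$. Equations (3) and (4) give $m=1+O(\tau)$, $d=2\sigma^2L(1+O(\tau))$ and $\tau=\sigma\sqrt{L/h}+O(L/h)$. Therefore
$$a=\sigma\sqrt{2L}\Big(\frac{1-\delta\tau/m}{1+\delta\tau m+\sigma^2\tau^2}\Big)^{1/2}=\sigma\sqrt{2L}-\sqrt2\,\delta\sigma^2\frac L{\sqrt h}+O\Big(\frac{L^{3/2}}h\Big). \tag{B.15}$$
The same formula with $\delta=0$ gives $a^*$.

If $\ell<\infty$, the remainder in (B.15) vanishes. By Lemma B.1(a), $Q(h+d)=Q(h)+o_p(1)$ for both signs. Hence
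$$M_n=\sigma\sqrt{2L}+\big|g^\top Q(h)\iota-\sqrt2\,\delta\sigma^2\ell\big|+o_p(1),$$
$$\mathrm{cv}(\alpha)=\sigma\sqrt{2L}+\sqrt{1-\sigma^2}\,z_{1-\alpha/2}+o_p(1).$$
Since $g^\top Q(h)\iota$ converges to $\mathcal N(0,1-\sigma^2)$, the stated limit follows.

Let $\ell=\infty$. By symmetry, assume $\delta<0$. If $\lim\lambda=0$, then (B.15) gives $a-a^*\to\infty$. If $\lim\lambda>0$, then $\tau>0$ at every $(b,m)$. The limiting function $F_\lambda$ is then everywhere strictly larger than its counterpart with $\delta=0$ and the same $\sigma$. Since the extrema in Lemma A.1 are attained, $(a-a^*)/\sqrt L$ has a positive limit.

In both cases $M_n^+=a+O_p(1)$ and $\mathrm{cv}(\alpha)=a^*+O_p(1)$. The rejection probability tends to one. ∎

*Proof of Theorem 3.* Expansion (8) was proved above. The critical value depends only on the predictors, so the proof of Theorem 2(a) gives $\mathrm{cv}(\alpha)=\sqrt L+z_{1-\alpha}/2+o_p(1)$. The power formula follows once $Q_{11}(2L)$ is shown to be asymptotically independent of the tight sequence $\Theta_n$.

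In the Gaussian case, $\Theta_n=\|BZ\|^2$ for a standard Gaussian vector $Z$ and a matrix with $\varsigma_k(B)\le C/k$. Up to an error of mean $O(1/k)$, it therefore depends on only $k$ directions of $Z$. The quadratic form $Q_{11}(2L)$ has a matrix of norm $O(L^{-1/2})$. Projecting out those $k$ directions changes it by $o_p(1)$ and makes it independent of them. Let $n\to\infty$ and then $k\to\infty$.

For general innovations, apply Lemma B.3(a) to linear combinations of $Q_{11}$ and $\Theta_n$, along subsequences on which their Gaussian joint law converges.

Finally, $\max_{j\le s_0}|T_j|\le2L^{1/3}$ w.p.a.1 by Lemmas B.2 and B.3. This is of smaller order than $M_n$, which proves the last claim. ∎

### B.3 Technical Lemmas

Write $T_j=N_j/\sqrt{D_j}$, where
$$N_j=\frac{\sqrt{1+h}}n\langle\mathbf z_j,\mathbf y\rangle,\qquad D_j=\frac{1+h}{n^2}\|\mathbf z_j\|^2 .$$
Since $\sum_{0\le i<n}\rho^i\le2n/(1+h)$, we have
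$$|(A_c)_{ts}|\le\rho^{t-1-s}\mathbf 1\{s<t\}+\frac C{1+h}.$$
Thus $B_c=\sqrt{1+h}\,A_c/n$ has bounded spectral norm, rows and columns of norm $O(n^{-1/2})$, and diagonal entries $O(1/n)$. The same holds for $B_c^\top B_{c'}$.

Call a statistic *regular* if it is a sum of a bounded number of terms $\mathbf a^\top B\mathbf a'$ of the following kind. The vectors $\mathbf a$ and $\mathbf a'$ are sample paths of coordinates of $\varepsilon_t$. The matrix $B$ is nonrandom, its rows and columns have norm at most $L/\sqrt n$, and $|B_{tt}|\le L/n$. For large $n$, the statistics $N_j$, $D_j$, $\Theta_n$ and the entries of $Q(\kappa)$ are regular.

**Lemma B.1.** *Let $Q$ be formed from i.i.d. centered vectors $\xi_t$ of any fixed dimension, with identity covariance and bounded $\psi_1$-norms.*

*(a) For $0<\kappa\le n/2$, the entries of $Q(\kappa)$ and $\kappa\,\partial_\kappa Q(\kappa)$ have bounded second moments. In the Gaussian case they have bounded $\psi_1$-norms.*

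*(b) If $\kappa\to\infty$ and $\kappa/n\to0$, the entries of $Q(\kappa)$ converge to independent standard normal variables.*

*Proof.* Put $\varphi=1-\kappa/n$. At lag $i+1$, the coefficient of $Q$ is $\sqrt{2\kappa}\,\varphi^i/n$. The coefficient of $\kappa\,\partial_\kappa Q$ is this number times $\frac12-\frac{i\kappa}{n\varphi}$. In both cases the squared coefficients have a bounded sum over $s<t$. Together with (B.1), this proves (a).

In (b), the entries are uncorrelated and their variances tend to one. In the Gaussian case, any linear combination is a centered quadratic form whose matrix has norm $O(\kappa^{-1/2})$. Diagonalization and Lyapunov's theorem give asymptotic normality. Lemma B.3(a) extends this to general $\xi_t$. ∎

**Lemma B.2.** *Let $\varepsilon_t$ be Gaussian and satisfy Assumption 2. Let $\mathcal E\subset[p]$ be nonrandom with $|\mathcal E|\le L^C$. Then w.p.a.1,*
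$$\min_j\|\mathbf z_j\|^2\ge\frac{n^2}{C(L+h)},\qquad\max_j(|N_j|+D_j)\le L^2,\qquad\max_{j\in\mathcal E}|T_j|\le L^{1/3}.$$

*Proof.* The entries of $\mathbf w+\sigma\mathbf v_j$ are i.i.d. with variance $\sigma_j^2\in[1/C,C]$. Let $d\le8L$ and $\nu^2=d(d+2h)/n^2$. Chernoff's inequality and (B.4) give
$$\Pr\big(\nu^2\|\mathbf z_j\|^2\le\sigma_j^2d/2\big)\le e^{d/4}\det(I+\nu^2A_{c_j}A_{c_j}^\top)^{-1/2}\le e^{-d/4+CL^{1/4}}.$$
Taking $d=8L$ proves the first claim. Taking $d=L^{1/3}$ gives $\min_{\mathcal E}D_j\ge L^{-1/3}/C$ w.p.a.1.

In the null case, $N_j$ and $D_j$ have bounded $\psi_1$-norms by (B.1). Their maxima are $O_p(L)$ over $[p]$ and $O_p(\log L)$ over $\mathcal E$. The signal changes $T_j$ by at most $\|\mathbf s\|=O_p(L^{1/4})$, and $N_j$ by at most $\sqrt{D_j}\,\|\mathbf s\|$. The other claims follow. ∎

**Lemma B.3.** *Let $\Pr$ and $\Pr'$ refer to two laws of $\varepsilon_t$ that satisfy Assumption 1, with covariance matrices $R$ and $R'$. There is a numerical constant $K_1$ for which the following statements hold for large $n$.*

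*(a) Let $V$ be the maximum of at most $3p$ variables $V_i$. Suppose that each $V_i$ is a function of at most three regular statistics, with partial derivatives of orders one to three bounded by $L^{10}$. Then for every $x$,*
$$\Pr(V>x+L^{-3})\le{\Pr}'(V>x)+L^{K_1}\big(n^{-1/2}+\|R-R'\|_{\max}\big).$$

*(b) Suppose that both laws satisfy Assumption 2 and $\|R-R'\|_{\max}\le L^{-K_1-1}$. For any $\mathcal J\subset[p]$ and any regular $\zeta$, uniformly in $x$,*
$$\Pr\Big(\max_{\mathcal J}T_j-\zeta>x+L^{-3}\Big)\le{\Pr}'\Big(\max_{\mathcal J}T_j-\zeta>x\Big)+o(1).$$

*The two laws may be interchanged in both parts.*

*Proof.* **Part (a).** The smoothed maximum $L^{-5}\log\sum_ie^{L^5V_i}$ lies between $V$ and $V+2L^{-4}$. Compose it with a smooth step function that rises from zero at $x+2L^{-4}$ to one at $x+L^{-3}$. The result $\phi$ satisfies
$$\mathbf 1\{V>x+L^{-3}\}\le\phi\le\mathbf 1\{V>x\}.$$
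Regard $\phi$ as a function of the at most $9p$ regular statistics. The sum of the absolute values of its partial derivatives of orders one to three is bounded by some $\Gamma$ that is a fixed power of $L$.

A diagonal part $\sum_tB_{tt}a_ta_t'$ differs from its mean by at most $Ck^3L/\sqrt n$ in $k$th moment norm. Its means under the two laws differ by at most $L\|R-R'\|_{\max}$. Take $k=L$. Replacing all diagonal parts by their means under $\Pr$ changes either expectation of $\phi$ by at most $C\Gamma(L^4n^{-1/2}+L\|R-R'\|_{\max})$.

Now replace $\varepsilon_t$ by an independent draw from the other law, one date at a time. Given all other dates, each statistic is affine in a bounded number of coordinates of $\varepsilon_t$. The slopes are sums of independent centered variables and have $k$th moment norms at most $CkL/\sqrt n$.

Expand $\phi$ around $\varepsilon_t=0$. The first-order terms have mean zero under both laws. The means of the second-order terms differ by at most $C\Gamma L^4\|R-R'\|_{\max}/n$. The third-order remainders have mean at most $C\Gamma L^9n^{-3/2}$ in absolute value. Summing over $t$ proves (a).

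**Part (b).** Apply (a) to the variables $L^{-2}-D_j$ and $\pm N_j-L^2$, comparing each law with the Gaussian law with the same covariance. By Lemma B.2, under both laws and w.p.a.1,
$$\min_jD_j\ge L^{-2}/2,\qquad\max_j|N_j|\le2L^2. \tag{B.16}$$
Choose bounded smooth functions $\chi_1,\chi_2$ with bounded derivatives, such that $\chi_1(x)=x$ for $|x|\le2$ and $\chi_2(x)=x^{-1/2}$ for $x\ge1/2$. On the event (B.16),
$$T_j=L^3\chi_1(N_j/L^2)\,\chi_2(L^2D_j).$$
The partial derivatives of the right side up to order three are $O(L^9)$. Applying (a) to these functions minus $\zeta$, and using Assumption 3, proves (b). ∎
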